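\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RC}{\mathbf{RC}}
\newcommand{\Tree}{\mathsf{Tree}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\LT}{\mathbb{T}}
\newcommand{\Pf}{\mathsf{P_f}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\up}[1]{{\uparrow^{#1}}}
\newcommand{\tA}{\mathtt{A}}
\newcommand{\tB}{\mathtt{B}}
\newcommand{\tC}{\mathtt{C}}
\newcommand{\tM}{\mathtt{M}}
\newcommand{\tN}{\mathtt{N}}
\newcommand{\tS}{\mathtt{S}}
\newcommand{\tT}{\mathtt{T}}

\begin{document}

\title{Maximal Order Types of Reflection Calculi\\ with Finitely Many Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
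\maketitle

\begin{abstract}
The variable-free formulas of the Reflection Calculus ($\RC$) are well-ordered by consistency strength, up to equivalence, in type $\varepsilon_0$. We determine what becomes of this ordinal when propositional variables are allowed. The formulas in $k$ variables, $1\le k<\omega$, form a well-quasi-order whose maximal order type is exactly $\Gamma_{2^k-2}$. Thus a single variable takes $\RC$ from $\varepsilon_0$ to the Feferman--Sch\"utte ordinal $\Gamma_0$.

More generally, we compute the maximal order type for every such $k$ and every nonzero ordinal of modalities. The answer is a transfinite iteration of $\xi\mapsto\varphi_\xi(0)$, which takes over the role played by exponentiation in the variable-free case. It follows that in every infinite sequence of one-variable formulas of $\RC$ some formula derives an earlier one, and we show that $\mathsf{ATR}_0$ does not prove this statement.
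\end{abstract}

\section{Introduction}

The Reflection Calculus $\RC$ \cite{Dashkov,Bek12} is a logic of implications between formulas built from $\top$ and variables by conjunction and diamonds $\dia{n}$. It is decidable in polynomial time, and yet it carries the ordinal of Peano arithmetic: its closed formulas, compared by consistency strength, are a notation system for $\varepsilon_0$. This fact underlies Beklemishev's ordinal analysis \cite{Bek04}, and much later work has sought larger ordinals in calculi of the same kind. One can index the modalities by the ordinals below some $\Lambda$, which gives the logics $\RC_\Lambda$ \cite{Bek05,FJ14,BP}. One can also add new operators, as Pakhomov and Lazar \cite{PL} do to reach the Bachmann--Howard ordinal. In all these works the ordinal is read off the closed formulas.

Formulas with variables denote operations on theories, and they are not linearly ordered. A way to measure them is suggested by the work of Santiago-Fern\'andez, Fern\'andez-Duque and Joosten \cite{SFJ}, who present derivability in $\RC$ as rewriting of finite labelled trees. Three of their rules delete a subtree, shorten a path and lower the label of an edge. These are the operations behind the gap-condition theorems of Friedman and K\v{r}\'{\i}\v{z} \cite{Simpson,Kriz}, so one expects rewriting to be a well-quasi-order. The appropriate ordinal is then the \emph{maximal order type}, the length of the longest linear extension. The difficulty in computing it comes from two further rules, which copy subtrees and move them to other branches.

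We compute this ordinal for the consistency order of $\RC_\Lambda$, for every ordinal $\Lambda\ge1$ and every finite number $k\ge1$ of variables (Theorem~\ref{main}). Here are some values, next to the known ones for closed formulas. We write $\varphi_\alpha$ for the Veblen functions, and $\Gamma_\xi$ enumerates the solutions of $\varphi_\gamma(0)=\gamma$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
modalities & no variables & $k\ge1$ variables\\
\hline
$\Lambda=1$ (unimodal $\mathbf{K4}^+$) & $\omega$ & $\varphi_{2^k}(0)$\\
$\Lambda=2$ & $\omega^\omega$ & $\varphi_{\varphi_{2^k}(0)}(0)$\\
$\Lambda=\omega$ ($\RC$) & $\varepsilon_0$ & $\Gamma_{2^k-2}$\\
$\Lambda=\omega+1$ & $\varepsilon_\omega$ & $\Gamma_{\varphi_{2^k}(0)}$\\
$\Lambda=\omega\cdot2$ & $\varepsilon_{\varepsilon_0}$ & $\Gamma_{\Gamma_{2^k-2}}$\\
\hline
\end{tabular}
\end{center}
Fern\'andez-Duque and Joosten \cite{FJ13,FJ14} showed that the middle column is a transfinite iteration, or \emph{hyperation}, of ordinal exponentiation. The last column arises in the same way from $\xi\mapsto\varphi_\xi(0)$. In particular, $\Gamma_0$ is already present in $\RC$ with one variable. Closed formulas reach it only through an autonomous progression of transfinite modalities \cite{Bek05}, which is also the setting of the independence results of \cite{FH}. We obtain a true statement about derivability in $\RC$ itself that is unprovable in $\mathsf{ATR}_0$ (Theorem~\ref{atr}). We also show that the rewriting relation of \cite{SFJ} for $\RC$, restricted to $k\ge1$ variables, has maximal order type $\Gamma_{2^k-2}^{\,\omega}\cdot2^k$ (Theorem~\ref{rooted}).

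The closest earlier results concern maps between node-labelled trees that need not preserve infima. For strictly monotone maps, Marcone and Montalb\'an \cite{MM} found the order type $\varphi_2(0)$ for two incomparable labels, Friedman and Weiermann \cite{FW} gave general Veblen bounds, and Chopra and Pakhomov \cite{CP} settled the case of labels on leaves. For weakly monotone maps, Smirnov \cite{Smirnov}, extending joint work with Selivanov, obtained bounds that are exact when the width of the label set equals its maximal order type. He deduced that finitely nested trees over a finite antichain of at least three labels have type $\Gamma_0$. Section~\ref{sec:wqo} belongs to this line of work.

Those results do not determine the order of $\RC$. Its maps are neither the strict nor the weak ones, since an edge may be collapsed only into a part of the tree built from stronger modalities. Moreover, the labels for one variable form a two-element chain, over which the weak order has only two classes at every depth of nesting. The passage to infinitely many modalities also needs a separate argument. For every $k\ge1$ the types of the fragments $\RC_n$ converge to $\Gamma_0$, whereas their union has type $\Gamma_{2^k-2}$.

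Our approach is to cut a tree into \emph{sheets} by deleting the edges with small labels. Axiom $(\mathsf J)$ allows one sufficiently large sheet to absorb a whole tree, and this gives the upper bounds. For the lower bounds we use a variable to build sheets that cannot absorb one another.

Throughout, trees are finite and grow downwards from the root, and an ordinal is identified with the set of its predecessors.

\section{Strictly positive logics}

Fix a finite set $\mathsf{Prop}$ of $k\ge1$ variables. For an ordinal $\Lambda\ge1$, the formulas of $\mathscr L^+_\Lambda$ are given by
\[
\psi::=\top\mid p\mid(\psi\wedge\psi)\mid\dia{\alpha}\psi,\qquad p\in\mathsf{Prop},\ \alpha<\Lambda .
\]
A formula is \emph{open} if it contains a variable, and \emph{closed} otherwise. Derivability in $\RC_\Lambda$ is the least preorder $\vdash$ on $\mathscr L^+_\Lambda$ in which $\top$ is a greatest element, $\wedge$ is a meet, every $\dia{\alpha}$ is monotone, and the following hold:
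\begin{description}
\item[$(\mathsf 4)$] $\dia{\alpha}\dia{\alpha}\psi\vdash\dia{\alpha}\psi$;
\item[$(\mathsf m)$] $\dia{\alpha}\psi\vdash\dia{\beta}\psi$ for $\alpha>\beta$;
\item[$(\mathsf J)$] $\dia{\alpha}\psi\wedge\dia{\beta}\chi\vdash\dia{\alpha}(\psi\wedge\dia{\beta}\chi)$ for $\alpha>\beta$.
\end{description}
The logic $\RC$ is $\RC_\omega$. We compare formulas in two ways.

\begin{definition}[Orders]
The \emph{derivability order} is given by $\psi\le\chi$ iff $\chi\vdash\psi$. The \emph{consistency order} is given by $\psi\sqsubseteq\chi$ iff $\dia0\chi\vdash\dia0\psi$.
\end{definition}

The name of the second order comes from the arithmetical reading of $\dia0$ as consistency. Note that $\psi\le\chi$ implies $\psi\sqsubseteq\chi$.

An \emph{$\RC$-frame} for a set $I$ of ordinals is a set with transitive relations $R_\alpha$, $\alpha\in I$, such that for $\alpha>\beta$ we have $R_\alpha\subseteq R_\beta$, and $xR_\alpha y$ and $xR_\beta w$ imply $yR_\beta w$. We use two known results.

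\begin{fact}[{\cite{Dashkov}; \cite[Lemma 4.2, Corollary 4.8]{Bek14}}]\label{kripke}
$\RC_\Lambda$ is sound for $\RC$-frames. If a sequent is valid in all $\RC$-frames for the finite set of modalities occurring in it, then it is derivable.
\end{fact}

The second assertion depends only on the relative order of finitely many modalities, so it applies to every $\Lambda$.

\begin{fact}[\cite{Bek05,FJ14}]\label{closed}
For $\lambda\ge1$, the closed formulas of $\mathscr L^+_{\omega^\lambda}$, modulo equivalence, are well-ordered in type $\varphi_\lambda(0)$ by the relation $\psi<_0\chi$ iff $\chi\vdash\dia0\psi$.
\end{fact}

By $(\mathsf 4)$, $\psi<_0\chi$ implies $\psi\sqsubseteq\chi$.

\section{Modal trees}

\subsection{Trees and homomorphisms}

A \emph{modal tree} is a rooted tree with nodes labelled by subsets of $\mathsf{Prop}$ and edges labelled by ordinals. Let $\Tree_\Lambda$ be the set of those with all edge labels below $\Lambda$, and let $P=\Tree_0$ be the set of the $2^k$ one-node trees.

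We identify formulas with trees as in \cite{SFJ}, disregarding the order of children and repetitions of variables. Thus $\top$ and $p$ are single nodes labelled $\varnothing$ and $\{p\}$, conjunction merges two roots, and $\dia\alpha\tT$ has a new root joined to that of $\tT$ by an $\alpha$-edge. By the adequacy and completeness theorems of \cite{SFJ}, for $\Lambda=\omega$ we have $\tS\le\tT$ exactly when $\tT$ rewrites to $\tS$ in their calculus $\mathsf T\RC$.

We borrow the next term from the semantics of $\mathbf{GLP}$ \cite{Bek10}.

\begin{definition}[Sheets]
The \emph{$\mu$-sheets} of $\tT$ are the trees that remain when all edges with label below $\mu$ are deleted. The \emph{shift} $\up\mu\tA$ is obtained from $\tA$ by replacing each edge label $\beta$ with $\mu+\beta$.
\end{definition}

Every $\mu$-sheet is $\up\mu\tA$ for a unique $\tA$. The deleted edges arrange the $\mu$-sheets into a tree, so we may speak of one sheet lying below another.

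\begin{definition}[Accessibility]
For nodes $x,y$ of $\tT$, put $xR^\tT_\beta y$ if there is a node $z$, called a \emph{witness}, with a possibly empty downward path from $z$ to $x$ whose labels are all $>\beta$, and a nonempty downward path from $z$ to $y$ whose labels are all $\ge\beta$.
\end{definition}

\begin{lemma}\label{access}
The relations $R_\beta=R^\tT_\beta$ have the following properties.
\begin{enumerate}
\item They form an $\RC$-frame. A map from $\tT$ to an $\RC$-frame that preserves labelled edges preserves $R_\beta$ for every modality $\beta$ of that frame.
\item The root has no $R_\beta$-predecessor, and every other node is an $R_0$-successor of the root.
\item For $\beta\ge\mu$, we have $xR_\beta y$ iff $x,y$ lie in one $\mu$-sheet and are so related in that sheet.
\item For $\beta<\mu$, we have $xR_\beta y$ whenever $x,y$ are non-root nodes of one $\mu$-sheet, even if $x=y$.
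\item If $xR_0y$, then the $1$-sheet of $y$ is that of $x$ or lies below it. If it lies strictly below it, then $xR_0y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items 2--5 follow from the definition. In item 4 and the second half of item 5, the witness is the root of the sheet of $x$.

For item 1, the inclusion $R_\alpha\subseteq R_\beta$ for $\alpha>\beta$ is clear. If $xR_\beta yR_\beta w$, then both witnesses lie on the path from the root to $y$, and the higher of them witnesses $xR_\beta w$. A witness for $xR_\beta w$ can always be moved up to the root of the $(\beta+1)$-sheet of $x$, so the $R_\beta$-successors of $x$ depend only on this sheet. If $xR_\alpha y$ with $\alpha>\beta$, then $y$ lies in the same $(\beta+1)$-sheet, which gives the last frame condition.

Finally, let $g$ preserve edges and let $z$ witness $xR_\beta y$. The inclusions and transitivity give $g(z)R_\beta g(y)$. The last frame condition, applied along the path from $z$ to $x$, gives $g(x)R_\beta g(y)$.
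\end{proof}

A \emph{homomorphism} from $\tS$ to $\tT$ is a map $h$ between their nodes such that the label of $x$ is included in that of $h(x)$, and $h(x)R^\tT_\beta h(y)$ for each $\beta$-edge from $x$ to $y$. Homomorphisms compose by Lemma~\ref{access}.1. The following is the canonical tree criterion of \cite{Dashkov,Bek14}.

\begin{proposition}\label{hom}
We have $\tS\le\tT$ iff there is a root-preserving homomorphism from $\tS$ to $\tT$, and $\tS\sqsubseteq\tT$ iff there is any homomorphism from $\tS$ to $\tT$.
\end{proposition}

\begin{proof}
A formula holds at a world $w$ of a model iff its tree has a map into the model that preserves edges and variables and sends the root to $w$. If $\tT\vdash\tS$, soundness for the frame $R^\tT$ therefore gives a root-preserving homomorphism. Conversely, by Lemma~\ref{access}.1 such a homomorphism composes with any map that shows $\tT$ to hold at $w$. So $\tS$ holds wherever $\tT$ does, and Fact~\ref{kripke} applies.

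For the second claim, the relations of $\dia0\tT$ restrict on $\tT$ to those of $\tT$. By Lemma~\ref{access}.2, the root-preserving homomorphisms from $\dia0\tS$ to $\dia0\tT$ thus correspond to the homomorphisms from $\tS$ to $\tT$.
\end{proof}

\subsection{Components and absorption}

We first relate the two orders, using a version of Dashkov's ordered normal form. The \emph{index} of a non-root node is the least edge label on the path from the root to it. A \emph{component of index $\nu$} is a maximal connected set of non-root nodes of index $\nu$, regarded as a modal tree. Every component $\tC$ of $\tT$ satisfies $\tC\sqsubseteq\tT$.

\begin{lemma}[Components]\label{comp}
Suppose that the root label of $\tS$ is included in that of $\tT$. Suppose also that for each component $\tC$ of $\tS$, of index $\nu$, there is a component $\tC'$ of $\tT$ of index $\ge\nu$ with $\tC\sqsubseteq\tC'$. Then $\tS\le\tT$.
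\end{lemma}

\begin{proof}
Let $h$ send root to root and act on each component by the given homomorphism. An edge of $\tS$ that is not inside a component goes from a node $x$ to the top node $y$ of a component of some index $\nu$. Its label is $\nu$, and $x$ is the root or has index $>\nu$. Hence $h(x)$ is the root or has index $>\nu$, while $h(y)$ has index $\ge\nu$. The root of $\tT$ witnesses $h(x)R_\nu h(y)$.
\end{proof}

From now on, sets of modal trees are ordered by $\sqsubseteq$ unless stated otherwise, and a \emph{downset} is a set of modal trees closed downwards under $\sqsubseteq$. For a quasi-order $Q$ we write
\[
Q/q=\{x\in Q\mid q\not\le x\}.
\]
In particular, $W/\tS=\{\tT\in W\mid\tS\not\sqsubseteq\tT\}$ is a downset whenever $W$ is.

\begin{definition}[Expansion]
For a downset $W$, let $\E^\mu W$ be the set of trees all of whose $\mu$-sheets have the form $\up\mu\tA$ with $\tA\in W$.
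\end{definition}

By Lemma~\ref{access}.3, we have $\up\mu\tB\sqsubseteq\tT$ iff $\tB\sqsubseteq\tA$ for some $\mu$-sheet $\up\mu\tA$ of $\tT$. It follows that $\E^\mu W$ is a downset and that the first of the following identities holds. The other two are immediate from the definition.
\begin{equation}\label{ident}
(\E^\mu W)/\up\mu\tB=\E^\mu(W/\tB),\qquad \E^\mu\E^\nu W=\E^{\mu+\nu}W,\qquad \Tree_\Lambda=\E^\Lambda P .
\end{equation}

The next lemma expresses the effect of axiom $(\mathsf J)$.

\begin{lemma}[Absorption]\label{absorb}
Let $W$ be a downset and let $\up\mu\tB_1,\dots,\up\mu\tB_r$ be the $\mu$-sheets of $\tS$. Then
\[
(\E^\mu W)/\tS\ \subseteq\ \E^\mu\Big(\bigcup_{i\le r}W/\dia0\tB_i\Big).
\]
\end{lemma}

\begin{proof}
Suppose that $\tT\in\E^\mu W$ is not in the right-hand side. Then it has a $\mu$-sheet $\up\mu\tA$ with $\dia0\tB_i\sqsubseteq\tA$ for all $i$. By Lemma~\ref{access}.2, each $\up\mu\tB_i$ has a homomorphism into $\up\mu\tA$ that avoids the root of this sheet. The remaining edges of $\tS$ have labels below $\mu$, so the union of these maps preserves them by Lemma~\ref{access}.4. Hence $\tS\sqsubseteq\tT$.
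\end{proof}

\section{Well-quasi-orders and labelled trees}\label{sec:wqo}

\subsection{Preliminary definitions}

A quasi-order $Q$ is a \emph{well-quasi-order} (wqo) if every infinite sequence in $Q$ has terms $q_i\le q_j$ with $i<j$. A map $g$ between quasi-orders is a \emph{reflection} if $g(x)\le g(y)$ implies $x\le y$. A \emph{scale of length $\alpha$} in $Q$ is a reflection from the ordinal $\alpha$ to $Q$, written as a family $(q_\xi)_{\xi<\alpha}$.

In a wqo there is a scale of greatest length. This length is the \emph{maximal order type} $o(Q)$, and it is also the greatest type of a linear extension of $Q$ modulo equivalence \cite{dJP}. Whenever we assert an upper bound for $o(Q)$, we also assert that $Q$ is a wqo.

Let $\Pf(Q)$ be the set of finite subsets of $Q$, where $X\le Y$ if every member of $X$ is below some member of $Y$. We write $\oplus$ and $\otimes$ for the natural sum and product.

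\begin{fact}[{\cite{dJP}; \cite[Theorem 3.3]{Abriola} for $\Pf$}]\label{wqo}
\leavevmode
\begin{enumerate}
\item If $Q'$ has a reflection into a wqo $Q$, then $o(Q')\le o(Q)$.
\item $Q$ is a wqo iff every $Q/q$ is, and then $o(Q)=\sup_{q\in Q}(o(Q/q)+1)$.
\item For wqos, $o(Q\sqcup Q')=o(Q)\oplus o(Q')$, $o(Q\times Q')=o(Q)\otimes o(Q')$ and $o(\Pf(Q))\le2^{o(Q)}$.
\end{enumerate}
\end{fact}

For an epsilon number $\theta$, call $Q$ \emph{$\theta$-small} if $o(Q)<\theta$. This property is preserved by finite unions, finite products and $\Pf$. If every $Q/q$ is $\theta$-small, then $o(Q)\le\theta$. We use these facts without further reference.

\subsection{Trees with labelled nodes}

Let $\LT(Q)$ be the set of rooted trees with nodes labelled in $Q$ and unlabelled edges. Put $s\preceq t$ if some map from the nodes of $s$ to those of $t$ sends children to proper descendants, and sends each node to one with a greater or equal label. The map need not be injective or preserve the root. We write $q(t_1,\dots,t_m)$ for the tree with root label $q$ and immediate subtrees $t_i$.

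The following bound is a variant of \cite[Lemma 6.4]{FW}; see also \cite[Theorem 1]{Smirnov}. We include the proof because we need the precise value for finite $Q$.

\begin{proposition}\label{treeup}
Let $Q$ be a wqo with $o(Q)=\alpha$. Then $o(\LT(Q))\le\varphi_\alpha(1)$, and $o(\LT(Q))\le\varphi_\alpha(0)$ if $\alpha$ is finite.
\end{proposition}

\begin{proof}
For a wqo $X$, let $\LT(Q,X)$ consist of the trees in $\LT(Q\sqcup X)$ in which labels from $X$ occur only at leaves. Put $F(\alpha,\beta)=\varphi_\alpha(\beta\cdot2)$ for finite $\alpha$, and $F(\alpha,\beta)=\varphi_\alpha(\beta\cdot2+1)$ otherwise. We prove
\[
o(\LT(Q,X))\le F(\alpha,\beta),\qquad\text{where }\beta=o(X),
\]
by induction on $\alpha$ with a side induction on $\beta$. The proposition is the case $X=\varnothing$.

If $\alpha=0$, then $\LT(Q,X)$ is $X$. Otherwise $\theta=F(\alpha,\beta)$ is an epsilon number above $\alpha$ and $\beta$, and $F(\alpha',\beta')<\theta$ for all $\alpha'<\alpha$ and $\beta'<\theta$. We show by induction on $t$ that $\LT(Q,X)/t$ is $\theta$-small. If $t$ is a leaf labelled $x\in X$, this set is $\LT(Q,X/x)$ and the side induction applies.

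Let $t=q(t_1,\dots,t_m)$ with $q\in Q$ and $m\ge0$. The sets $L_i=\LT(Q,X)/t_i$ are $\theta$-small, hence so is $Y=Q\times\bigsqcup_i\Pf(L_i)$. Suppose $t\not\preceq s$. For each node $v$ of $s$ with label $\ge q$, there is an $i$ such that all immediate subtrees of $v$ lie in $L_i$. At each topmost such $v$, replace the subtree by a leaf with a label in $Y$, recording the label of $v$ and the set of its immediate subtrees.

This gives a map from $\LT(Q,X)/t$ to $\LT(Q/q,X\sqcup Y)$. It is a reflection, since a comparison of labels in $Y$ gives a root-preserving map between the removed subtrees. As $o(Q/q)<\alpha$ and $o(X\sqcup Y)<\theta$, the main induction shows that the target is $\theta$-small.
\end{proof}

For the lower bound we need linearly ordered labels, possibly only two. Since maps need not be injective, repeated summands of an ordinal must be kept apart. We do so by giving them different heights.

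\begin{proposition}\label{treelow}
For every ordinal $\alpha\ge2$, the order $\LT(\alpha)$ has a scale of length $\varphi_\alpha(0)$ all of whose members contain the label $1$.
\end{proposition}

\begin{proof}
Define $t(a)$ for $a<\varphi_\alpha(0)$ by recursion.
\begin{itemize}
\item The tree $t(0)$ is one node labelled $1$.
\item If $a$ is an epsilon number, write $a=\varphi_\xi(c)$ with $\xi$ as large as possible. Then $1\le\xi<\alpha$ and $c<a$. Put $t(a)=\xi(t(c))$.
\item Otherwise $a=\omega^{a_1}+\dots+\omega^{a_r}$ with $a>a_1\ge\dots\ge a_r$. Put
\[
t(a)=0(s_1,\dots,s_r),\qquad s_i=0(t(a_i),\pi_i),
\]
where $\pi_i$ is the shortest nonempty path of nodes labelled $0$ that makes the height of $s_i$ exceed those of $s_1,\dots,s_{i-1}$.
\end{itemize}
The tree $s_i$ depends only on $a_1,\dots,a_i$. Every $t(a)$ contains the label $1$, so it cannot be mapped into a path $\pi_j$.

We show that $t(a)\preceq t(b)$ implies $a\le b$, by induction on the total number of nodes. We may assume $a>0$, and then $b>0$ by comparing heights. Let $v$ be the image of the root. If $v$ lies in one of the trees $t(e)$, $e<b$, from which $t(b)$ was formed, then $a\le e<b$ by induction. So we may assume that $v$ is the root of $t(b)$ or, if $b$ falls under the third clause, a child of that root.

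\emph{Case 1: $a=\varphi_\xi(c)$ is an epsilon number.} The label of $v$ is at least $\xi\ge1$. So $v$ is the root, and $t(b)=\eta(t(e))$ with $b=\varphi_\eta(e)$ and $\eta\ge\xi$. Then $t(c)\preceq t(e)$, whence $c\le e$ and $a\le b$.

\emph{Case 2: $b=\varphi_\eta(e)$ is an epsilon number and $a$ is not.} Then $t(a_1)\preceq t(e)$. Hence $a_1\le e<b$ and $a<\omega^{a_1+1}\le b$.

\emph{Case 3: neither is an epsilon number.} Let $b$ have exponents $b_j$, and let $s'_j$ be the immediate subtrees of $t(b)$. Suppose $a>b$. Then there is an $i\le r$ with $a_j=b_j$ for $j<i$, and $a_i>b_j$ for all exponents $b_j$ with $j\ge i$. The subtree $s_i$ is mapped into some $s'_j$. If $j<i$, then $s'_j=s_j$ has smaller height than $s_i$, which is impossible. If $j\ge i$, then $t(a_i)$ is mapped strictly below the root of $s'_j$, and so into $t(b_j)$. This gives $a_i\le b_j$, a contradiction.
\end{proof}

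\section{The order type of the Reflection Calculus}

Let $f_0(\xi)=\varphi_\xi(0)$, and for $\lambda\ge1$ let $f_\lambda$ enumerate the common fixed points of the $f_\kappa$ with $\kappa<\lambda$. Thus $f_1(\xi)=\Gamma_\xi$, and $f_{1+\kappa}(\xi)=\varphi(1,\kappa,\xi)$ in ternary Veblen notation. Each $f_\lambda$ is a normal function, and so is $\lambda\mapsto f_\lambda(0)$. The least fixed point of the latter is $\varphi(2,0,0)$. For $\lambda\ge1$, each value of $f_\lambda$ is an epsilon number closed under the binary Veblen function and under all $f_\kappa$ with $\kappa<\lambda$.

\begin{definition}[$\sigma_k$]\label{sigma}
Define $\sigma_k(\Lambda)$ by recursion on the Cantor normal form of $\Lambda\ge1$:
\begin{enumerate}
\item $\sigma_k(1)=\varphi_{2^k}(0)$;
\item for $\lambda\ge1$, $\sigma_k(\omega^\lambda)=\theta_{2^k-1}$, where $\theta_1<\theta_2<\cdots$ are the first values of $f_\lambda$ above $\lambda$;
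\item $\sigma_k(\omega^\lambda+\Lambda')=f_\lambda(\sigma_k(\Lambda'))$ for $\lambda\ge0$ and $0<\Lambda'<\omega^{\lambda+1}$.
\end{enumerate}
\end{definition}

The second clause reads $\sigma_k(\omega^\lambda)=f_\lambda(2^k-2)$ whenever $\lambda<f_\lambda(0)$, in particular for $1\le\lambda<\varphi(2,0,0)$. By induction, $\sigma_k(\Lambda)$ is always an epsilon number above $\Lambda$.

\subsection{Upper bounds}

We start with the addition of one modality.

\begin{lemma}\label{onestep}
For a downset $W$ there is a reflection from $\E^1W$ to $\LT(W)$.
\end{lemma}

\begin{proof}
Send a tree to the tree of its $1$-sheets, labelling the sheet $\up1\tA$ by $\tA$. A comparison in $\LT(W)$ supplies a homomorphism on each sheet. The union of these maps preserves the $0$-edges by Lemma~\ref{access}.5.
\end{proof}

\begin{lemma}\label{rooting}
Let $\theta>\Lambda$ be an epsilon number and $W$ a $\theta$-small set of trees. The trees of $\Tree_\Lambda$ whose components all lie in $W$ form a $\theta$-small set under $\le$, and hence under $\sqsubseteq$.
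\end{lemma}

\begin{proof}
Record the root label of a tree and the set of its components with their indices. By Lemma~\ref{comp}, this is a reflection for $\le$ into $P\times\Pf(\Lambda\times W)$.
\end{proof}

For a block of $\omega^\lambda$ modalities, we use that removing a proper initial segment leaves a block of the same length.

\begin{lemma}\label{blockup}
Let $\lambda\ge1$, let $\theta$ be a value of $f_\lambda$, and let $W$ be a downset.
\begin{enumerate}
\item If $W$ is $\theta$-small and $\mu<\omega^\lambda$, then $\E^\mu W$ is $\theta$-small.
\item Suppose that $W\subseteq\Tree_\Lambda$ and $\lambda,\Lambda<\theta$. If $\E^{\omega^\lambda}(W/\tB)$ is $\theta$-small for every $\tB\in W$, then $o(\E^{\omega^\lambda}W)\le\theta$.
\item If $W$ is a wqo, then $o(\E^{\omega^\lambda}W)\le f_\lambda(o(W)\cdot2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the three items together, for all $\theta$ and $W$, by induction on $\lambda$.

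\medskip\noindent
1. By \eqref{ident} it suffices to treat $\mu=\omega^\kappa$ with $\kappa<\lambda$. For $\kappa=0$, Lemma~\ref{onestep} and Proposition~\ref{treeup} give the bound $\varphi_{o(W)}(1)<\theta$. For $\kappa\ge1$, item 3 for $\kappa$ gives the bound $f_\kappa(o(W)\cdot2)<\theta$.

\medskip\noindent
2. Let $Z=\E^{\omega^\lambda}W$ and $\tS\in Z$. We show that $Z/\tS$ is $\theta$-small. Choose $\mu<\omega^\lambda$ above all those edge labels of $\tS$ that are below $\omega^\lambda$. The $\mu$-sheets of $\tS$ are then its $\omega^\lambda$-sheets, say $\tB'_i=\up{\omega^\lambda}\tB_i$ with $\tB_i\in W$. Since $\mu+\omega^\lambda=\omega^\lambda$, we have $\tB'_i=\up\mu\tB'_i$ and $Z=\E^\mu Z$. Absorption (Lemma~\ref{absorb}) gives
\[
Z/\tS\subseteq\E^\mu V,\qquad\text{where }V=\bigcup_iZ/\dia0\tB'_i .
\]
Let $\tC$ be a component of some $\tA\in Z/\dia0\tB'_i$. Then $\tC\in Z$, as $Z$ is a downset. Also $\tB'_i\not\sqsubseteq\tC$, since otherwise $\dia0\tB'_i\sqsubseteq\tA$ by Lemma~\ref{access}.2. So $\tC$ lies in $Z/\tB'_i=\E^{\omega^\lambda}(W/\tB_i)$, which is $\theta$-small by hypothesis. All edge labels in $Z$ are below $\omega^\lambda+\Lambda<\theta$. By Lemma~\ref{rooting} each $Z/\dia0\tB'_i$ is $\theta$-small. Hence so is $V$, and by item 1 so is $\E^\mu V$.

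\medskip\noindent
3. We use induction on $\alpha=o(W)$, the case $\alpha=0$ being trivial. If $\nu$ labels an edge of a member of $W$, then $(\dia\xi\top)_{\xi\le\nu}$ is a scale in $W$. Therefore $W\subseteq\Tree_\alpha$. The ordinal $f_\lambda(\alpha\cdot2)$ exceeds both $\alpha$ and $\lambda$. For $\tB\in W$ we have $o(W/\tB)<\alpha$, so the inductive hypothesis gives $o(\E^{\omega^\lambda}(W/\tB))<f_\lambda(\alpha\cdot2)$. Now item 2 applies.
\end{proof}

\begin{proposition}\label{upper}
$o(\Tree_\Lambda)\le\sigma_k(\Lambda)$ for every $\Lambda\ge1$.
\end{proposition}

\begin{proof}
We follow the clauses of Definition~\ref{sigma}.

\medskip\noindent
($\Lambda=1$): Apply Lemma~\ref{onestep} and Proposition~\ref{treeup} to $P$, which has $o(P)=2^k$.

\medskip\noindent
($\Lambda=\omega^\lambda$, $\lambda\ge1$): Consider downsets $D\subseteq P$. If $|D|\le1$, then $\E^\Lambda D$ consists of closed trees, and its type is at most $\varphi_\lambda(0)<\theta_1$ by Fact~\ref{closed}. For $\tB\in D$, the downset $D/\tB$ has fewer elements than $D$. So Lemma~\ref{blockup}.2 and induction on $j\ge1$ give $o(\E^\Lambda D)\le\theta_j$ whenever $|D|=j+1$. Take $D=P$.

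\medskip\noindent
($\Lambda=\omega^\lambda+\Lambda'$): Put $W=\Tree_{\Lambda'}$ and $\sigma=\sigma_k(\Lambda')$. Then $\Tree_\Lambda=\E^{\omega^\lambda}W$, and by induction $W/\tB$ is $\sigma$-small for every $\tB\in W$.

If $\lambda\ge1$, Lemma~\ref{blockup}.3 shows that each $\E^{\omega^\lambda}(W/\tB)$ is $f_\lambda(\sigma)$-small. As $f_\lambda(\sigma)>\Lambda$, we conclude by Lemma~\ref{blockup}.2.

If $\lambda=0$, let $\tS\in\Tree_\Lambda$. By Absorption, $\Tree_\Lambda/\tS\subseteq\E^1V$, where $V$ is a finite union of sets $W/\dia0\tB$ with $\tB\in W$. Since $\Lambda'\ge1$, each $\dia0\tB$ lies in $W$, so $o(V)<\sigma$. By Lemma~\ref{onestep} and Proposition~\ref{treeup}, $o(\Tree_\Lambda/\tS)\le\varphi_{o(V)}(1)<\varphi_\sigma(0)=f_0(\sigma)$.
\end{proof}

\subsection{Lower bounds}

To use the members of a scale as sheets, we must prevent a large member from absorbing a tree built from smaller ones. We separate them by a tree incomparable with all of them. An incomparable label has a similar role in \cite[Proposition 1]{Smirnov}.

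\begin{definition}[Fork]
A \emph{fork of length $\alpha$} in $W$ is a scale $(\tB_\xi)_{\xi<\alpha}$ in $W$ together with a \emph{marker} $\tM\in W$ such that $\tM\not\sqsubseteq\tB_\xi$ and $\tB_\xi\not\sqsubseteq\tM$ for all $\xi<\alpha$.
\end{definition}

\begin{lemma}\label{usefork}
If a downset $W$ has such a fork, with $\alpha\ge2$, then $\E^1W$ has a scale of length $\varphi_\alpha(0)$. Every member of this scale has $\up1\tM$ as a $1$-sheet, and each of its $1$-sheets is $\up1\tM$ or some $\up1\tB_\xi$.
\end{lemma}

\begin{proof}
For $t=\xi(t_1,\dots,t_m)$ in $\LT(\alpha)$, define recursively
\[
t^*=\up1\tB_\xi\wedge\dia0\big(\up1\tM\wedge\dia0t_1^*\wedge\dots\wedge\dia0t_m^*\big).
\]
Each node of $t$ gives rise to a scale sheet followed by a marker sheet. A homomorphism from $s^*$ to $t^*$ sends each $1$-sheet into a single $1$-sheet. By the definition of a fork, it sends marker sheets to marker sheets, and a sheet $\up1\tB_\xi$ to a sheet $\up1\tB_\eta$ with $\xi\le\eta$.

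Two sheets joined by a $0$-edge are of different kinds, so their images are distinct. By Lemma~\ref{access}.5, the image of the lower sheet lies strictly below that of the upper one. The induced map on scale sheets thus shows that $s\preceq t$. So $t\mapsto t^*$ is a reflection, and we conclude by Proposition~\ref{treelow}.
\end{proof}

Call a downset $W$ \emph{rich} if, for some $\Lambda\ge0$, it is included in $\Tree_\Lambda$ and contains all closed trees of $\Tree_\Lambda$. Rich downsets are wqos by Proposition~\ref{upper}. Every nonempty downset $D\subseteq P$ is rich, and if $W$ is rich then so is $\E^\mu W$. We write $o^*(W)$ for the maximal order type of the set of \emph{open} trees in $W$.

Closed trees admit no nonempty forks, as they are linearly ordered. Open trees admit forks of every length below their order type.

\begin{lemma}\label{getfork}
Let $Z=\E^\mu W$ with $W$ rich and $\mu\ge1$, and let $\alpha<o^*(Z)$. Then $\alpha+1<o^*(Z)$, and $Z$ has a fork of length $\alpha$ with an open marker. Consequently $f_0(\alpha)\le o^*(\E^1Z)$.
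\end{lemma}

\begin{proof}
Take a scale $(\tT_\xi)_{\xi\le\alpha}$ of open trees in $Z$, and put $\tM=\tT_\alpha$. Let $\nu$ be the greatest edge label of $\tM$, or $0$ if there is none. Let $\tN=\dia\nu^n\top$, where $n$ exceeds the height of $\tM$. Then $\tN\in Z$ by richness. We have $\tN\not\sqsubseteq\tM$, since $R^\tM_\nu$ relates nodes only to proper descendants. No $\tT_\xi$ satisfies $\tT_\xi\sqsubseteq\tN$, since $\tN$ is closed. For $\xi\le\alpha$ put
\[
\tB_\xi=\dia0\tT_\xi\wedge\dia0\tN .
\]
These trees and $\dia0\tM$ lie in $Z$, because $\mu\ge1$ and $\top\in W$. The tree $\tB_\alpha$ is above both $\tM$ and $\tN$, so it is below no $\tT_\xi$. Appending it to the scale shows that $\alpha+1<o^*(Z)$.

If $\dia0\tS\sqsubseteq\tB_\xi$, then $\tS$ is mapped to non-root nodes. No accessibility relation leads out of either of the two branches, so $\tS\sqsubseteq\tT_\xi$ or $\tS\sqsubseteq\tN$. It follows that $(\tB_\xi)_{\xi<\alpha}$ is a scale and that $\dia0\tM\not\sqsubseteq\tB_\xi$ for $\xi<\alpha$. In the same way, $\tB_\xi\sqsubseteq\dia0\tM$ would give $\tN\sqsubseteq\tM$. So we have a fork with marker $\dia0\tM$.

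For the last claim we may assume $\alpha\ge2$, by the first claim. The scale given by Lemma~\ref{usefork} consists of open trees, since they contain the marker.
\end{proof}

At limit stages no further coding is needed.

\begin{lemma}\label{blocklow}
Let $\lambda\ge1$ and let $W$ be rich.
\begin{enumerate}
\item $o^*(\E^{\omega^\lambda}W)$ is $0$ or a value of $f_\lambda$.
\item If $Y\subsetneq W$ is a downset containing all closed trees of $W$, then $o^*(\E^{\omega^\lambda}Y)<o^*(\E^{\omega^\lambda}W)$.
\item If $\alpha<o^*(W)$, then $f_\lambda(\alpha)\le o^*(\E^{\omega^\lambda}W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We proceed by induction on $\lambda$, for all $W$ at once.

\medskip\noindent
1. Let $Z=\E^{\omega^\lambda}W$ and suppose that $\rho=o^*(Z)>0$. By Lemma~\ref{getfork}, $\rho$ is a limit ordinal. For $\kappa<\lambda$ we have $\E^{\omega^\kappa}Z=Z$. Hence $f_\kappa(\alpha)\le\rho$ for all $\alpha<\rho$, by Lemma~\ref{getfork} if $\kappa=0$, and by item 3 for $\kappa$ and $Z$ otherwise. By continuity $f_\kappa(\rho)=\rho$. So $\rho$ is a value of $f_\lambda$.

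\medskip\noindent
2. Any $\tB\in W\setminus Y$ is open, and $Y\subseteq W/\tB$. By \eqref{ident}, the open tree $\up{\omega^\lambda}\tB$ of $\E^{\omega^\lambda}W$ is below no member of $\E^{\omega^\lambda}Y$. Apply Fact~\ref{wqo}.2.

\medskip\noindent
3. Take a scale $(\tB_\xi)_{\xi\le\alpha}$ of open trees in $W$. For $\beta\le\alpha$, let $Y_\beta$ be the downset generated by the closed trees of $W$ and the $\tB_\xi$ with $\xi\le\beta$. These downsets are rich and strictly increasing. By items 1 and 2, the nonzero ordinals $o^*(\E^{\omega^\lambda}Y_\beta)$ form a strictly increasing sequence of values of $f_\lambda$. The last of them is therefore at least $f_\lambda(\alpha)$.
\end{proof}

\begin{proposition}\label{lower}
$o^*(\Tree_\Lambda)\ge\sigma_k(\Lambda)$ for every $\Lambda\ge1$.
\end{proposition}

\begin{proof}
List the subsets of $\mathsf{Prop}$ as $x_0,\dots,x_{2^k-1}$, so that $x_i\subseteq x_j$ implies $i\le j$. Then $x_0=\varnothing$ and $x_1=\{p\}$ for some variable $p$.

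\medskip\noindent
($\Lambda=1$): In a tree of $\LT(2^k)$, replace each label $i$ by $x_i$ and label all edges $0$. In the resulting modal tree, $R_0$ is the proper descendant relation, so this is a reflection. It turns the scale of Proposition~\ref{treelow} into a scale of open trees of length $\varphi_{2^k}(0)$.

\medskip\noindent
($\Lambda=\omega^\lambda$, $\lambda\ge1$): Let $D_j\subseteq P$ consist of the one-node trees labelled $x_0,\dots,x_j$. The trees $p\wedge\dia\nu\top$ for $\nu<\Lambda$, followed by $\dia0p$, form a scale in $\E^\Lambda D_1$. Hence $o^*(\E^\Lambda D_1)>\Lambda\ge\lambda$. By Lemma~\ref{blocklow}, the ordinals $o^*(\E^\Lambda D_j)$ for $1\le j\le2^k-1$ are strictly increasing values of $f_\lambda$ above $\lambda$. The last one is at least $\theta_{2^k-1}$.

\medskip\noindent
($\Lambda=\omega^\lambda+\Lambda'$): Let $\alpha<\sigma_k(\Lambda')$. By induction $\alpha<o^*(\Tree_{\Lambda'})$, where $\Tree_{\Lambda'}=\E^{\Lambda'}P$. Then $f_\lambda(\alpha)\le o^*(\Tree_\Lambda)$, by Lemma~\ref{getfork} if $\lambda=0$ and by Lemma~\ref{blocklow}.3 otherwise. Since $\sigma_k(\Lambda')$ is a limit ordinal, we conclude by the continuity of $f_\lambda$.
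\end{proof}

\subsection{The Order Type theorem}

The two bounds now give the main result.

\begin{theorem}[Order Type]\label{main}
Let $\Lambda\ge1$ be an ordinal and $1\le k<\omega$. The formulas of $\RC_\Lambda$ in $k$ variables are well-quasi-ordered by the consistency order, with maximal order type $\sigma_k(\Lambda)$. For $\RC$ this type is $\Gamma_{2^k-2}$.

The derivability order on these formulas is also a wqo. Its maximal order type is at least $\sigma_k(\Lambda)$ and less than the next epsilon number.
\end{theorem}

\begin{proof}
The first claim combines Propositions~\ref{upper} and~\ref{lower}, and $\sigma_k(\omega)=f_1(2^k-2)$. For derivability, the upper bound is Lemma~\ref{rooting} with $W=\Tree_\Lambda$. The lower bound holds because every scale for $\sqsubseteq$ is a scale for $\le$.
\end{proof}

\begin{remark}
Infinitely many variables would form an antichain. Axioms $(\mathsf 4)$ and $(\mathsf m)$ are needed as well. Without $(\mathsf 4)$ the formulas $\dia0^np$ form an antichain for derivability, and without $(\mathsf m)$ so do the formulas $(\dia0\dia1)^np$. In both cases the tree of each formula, with its edges as the only relations, is a frame for the other two axioms.
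\end{remark}

One may feed the ordinal obtained back in as a supply of modalities. For closed formulas this autonomous progression converges to $\Gamma_0$ \cite{Bek05}.

\begin{corollary}
For $1\le k<\omega$, the sequence $\Lambda_0=1$, $\Lambda_{n+1}=\sigma_k(\Lambda_n)$ converges to $\varphi(2,0,0)$.
\end{corollary}

\begin{proof}
By induction on $n\ge1$, the ordinal $\Lambda_n$ is an epsilon number below $\varphi(2,0,0)$, and $\Lambda_{n+1}=f_{\Lambda_n}(2^k-2)\ge f_{\Lambda_n}(0)$. The supremum is thus a fixed point of $\lambda\mapsto f_\lambda(0)$, and it does not exceed the least one.
\end{proof}

\section{Rewriting and unprovability}

We return to $\RC$, where the derivability order is the rewriting relation of \cite{SFJ}. Its maximal order type can be given exactly.

\begin{theorem}\label{rooted}
For $1\le k<\omega$, the derivability order on the formulas of $\RC$ in $k$ variables has maximal order type $\Gamma_{2^k-2}^{\,\omega}\cdot2^k$.
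\end{theorem}

\begin{proof}
Put $\theta=\Gamma_{2^k-2}$ and $Z=\Tree_\omega$. Let $U$ be the set of trees in $Z$ with empty root label, ordered by $\le$. A homomorphism never sends a non-root node to the root, so $(Z,\le)$ is isomorphic to $P\times U$. It suffices to show that $o(U)=\theta^\omega$.

For the upper bound, let $\tS\in U$ have all edge labels below $n$, and let $\tT\in U/\tS$. Let $\tB$ be the one-node tree labelled $\mathsf{Prop}$. No node of $\tT$ of index $\ge n$ is labelled $\mathsf{Prop}$, since by Lemma~\ref{access}.4 we could send all non-root nodes of $\tS$ to it. So the components of $\tT$ of index $\ge n$ lie in $Z/\tB$. Recording these with their indices, and the components of each index below $n$ separately, Lemma~\ref{comp} gives a reflection from $U/\tS$ to
\[
\Pf\big(\omega\times(Z/\tB)\big)\times\Pf(Z)^n .
\]
The first factor is $\theta$-small and $o(\Pf(Z))\le2^\theta=\theta$. Hence $o(U/\tS)\le\theta^{n+1}<\theta^\omega$.

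For the lower bound, we turn a scale $(\tA_\eta)_{\eta<\theta^n}$ in $U$ into one of length $\theta^{n+1}$, starting from $\top$ for $n=0$. The trees $\tT\sqsubseteq\tA_\eta$ lie in $Z/\dia m\top$ for large $m$, so they form a $\theta$-small set. Its complement in $Z$ therefore has a $\sqsubseteq$-scale $(\tT_{\eta,\xi})_{\xi<\theta}$. Consider the trees
\[
\up1\tA_\eta\wedge\dia0\up1\tT_{\eta,\xi},
\]
each of which has two $1$-sheets. Suppose that the tree for $(\eta,\xi)$ is $\le$ the tree for $(\eta',\xi')$. Comparing root sheets gives $\eta\le\eta'$. If $\eta=\eta'$, the second sheet cannot be mapped into the root sheet, so $\xi\le\xi'$. In lexicographic order these trees form the required scale.
\end{proof}

Being a wqo has the following direct consequences.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item In every infinite rewriting sequence of $\mathsf T\RC$, all trees from some point on rewrite to one another.
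\item For every set $\Sigma$ of $\RC$-formulas in finitely many variables, the set of formulas that derive some member of $\Sigma$ is decidable in polynomial time.
\end{enumerate}
\end{corollary}

\begin{proof}
Rewriting introduces no variables, and a wqo has no infinite strictly descending chain. For the second claim, there is a finite $\Sigma_0\subseteq\Sigma$ such that each member of $\Sigma$ derives a member of $\Sigma_0$. Derivability in $\RC$ is decidable in polynomial time \cite{Dashkov}.
\end{proof}

Finally, we show that the one-variable case of Theorem~\ref{main} is beyond $\mathsf{ATR}_0$. We use the standard notation system for $\Gamma_0$. The theory $\mathsf{ATR}_0$ does not prove that this system has no primitive recursive infinite descending sequence \cite{FMS,Simpson}.

\begin{theorem}[Unprovability]\label{atr}
Consider the following true statement: for every infinite sequence $\psi_0,\psi_1,\dots$ of $\RC$-formulas in the single variable $p$, there are $i<j$ with $\psi_j\vdash\psi_i$. Over $\mathsf{RCA}_0$ it implies that $\Gamma_0$ is well-ordered. It is unprovable in $\mathsf{ATR}_0$, even when restricted to primitive recursive sequences.
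\end{theorem}

\begin{proof}
Let $\gamma_0=2$ and $\gamma_{n+1}=\varphi_{\gamma_n}(0)$, so that $\sup_n\gamma_n=\Gamma_0$. We construct explicit forks $(\tB^n_\xi)_{\xi<\gamma_n+2}$ with markers $\tM^n$. Start with $\tB^0_\xi=\dia0^{\xi+1}\top$ for $\xi<4$ and $\tM^0=p$.

Given the $n$-th fork, apply Lemma~\ref{usefork} to $(\tB^n_\xi)_{\xi\le\gamma_n}$ and $\tM^n$. This gives a scale of length $\varphi_{\gamma_n+1}(0)$, whose first $\gamma_{n+1}+2$ members we take as the $\tB^{n+1}_\xi$. The unused last member of the old scale provides the marker $\tM^{n+1}=\up1\tB^n_{\gamma_n+1}$. It is not below any $\tB^{n+1}_\xi$, because it maps into none of their $1$-sheets. It is not above any of them, because they contain $\up1\tM^n$.

The map $(n,\xi)\mapsto\tB^n_\xi$ is primitive recursive on ordinal notations. The proofs of Proposition~\ref{treelow}, of Lemma~\ref{usefork} and of the soundness direction of Proposition~\ref{hom} use only induction on finite objects and the comparison rules for notations. The assertion that the $n$-th family is a fork is $\Pi^0_1$, so $\mathsf{RCA}_0$ proves it for all $n$ by induction.

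Now let $a_0>a_1>\cdots$ be a descending sequence below $\Gamma_0$. Choose $n$ with $a_0<\gamma_n$ and put $\psi_i=\tB^n_{a_i}$. This sequence is primitive recursive if $(a_i)$ is. If $\psi_j\vdash\psi_i$ with $i<j$, then $\psi_i\sqsubseteq\psi_j$ and so $a_i\le a_j$, a contradiction.
\end{proof}

\section{Conclusions and future work}

We have extended the computation of the order types of reflection calculi from closed formulas to formulas in finitely many variables, for every ordinal of modalities. Putting one more modality below the existing ones takes the closed order type $\xi$ to $\omega^\xi$. With variables, which make forks available, it takes $\xi$ to $\varphi_\xi(0)$.

Some questions remain. We have not formalized the upper bounds in a weak theory, so Theorem~\ref{atr} gives only one direction of the expected equivalence with the well-orderedness of $\Gamma_0$. We have also not determined the height of the derivability order, which measures the termination of rewriting modulo equivalence. Finally, $\varepsilon_0$ enters the analysis of Peano arithmetic through the theories denoted by closed formulas. It would be interesting to know whether the operations on theories denoted by one-variable formulas can play a similar role for predicative analysis.

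\end{document}
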